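\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\vb}{\boldsymbol{b}}
\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\spK}{\mathcal{K}}
\newcommand{\spQ}{\mathcal{Q}}
\newcommand{\spR}{\mathcal{R}}
\newcommand{\Rat}{\mathrm{Rat}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dA}{\,\mathrm{d}^2}
\newcommand{\hpsi}{\widehat{\psi}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\Span}{span}
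\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Real}{Re}

\title{Worst-case near-optimality of rational Krylov subspaces for low-rank approximations of the Fr\'echet derivative of a matrix function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If $f$ is close to a rational function of low degree, then the Fr\'echet derivative $L_f(A,E)$ in a rank-one direction $E$ is close to a matrix of low rank. We prove the converse for normal $A$. Suppose that for every rank-one $E$ of unit norm, $L_f(A,E)$ is within $\varepsilon>0$ of a matrix of rank at most $k$. Then a single rational function $r$ of degree at most $2k$ satisfies $\|L_f(A,E)-L_r(A,E)\|_F\le Ck^{13}\varepsilon\|E\|_F$ for all $E$, where $C$ is an absolute constant. The degree $2k$ is the smallest possible, even for Hermitian positive definite $A$. For the class of all matrices with numerical range in a compact convex set on which $f$ is analytic, we show that no doubling is needed: there are $k$ poles for which the worst-case error of the rational Krylov method is within a factor $Ck^{16}$ of the worst-case error of the best rank-$k$ approximation.
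\end{abstract}

\section{Introduction}\label{sec:intro}

The Fr\'echet derivative $L_f(A,E)$ of a matrix function is the part of $f(A+E)-f(A)$ that is linear in $E$. It determines the condition number of $f(A)$~\cite{Higham}, and it is used in the sensitivity analysis of networks and of nuclear transmutation~\cite{KKRS}. It is usually a dense matrix, so for large $A\in\C^{n\times n}$ it can only be handled in compressed form.

For a direction $E=\vy\vz^H$ of rank one, Kandolf, Koskela, Relton and Schweitzer~\cite{KKRS} and, independently, Kressner~\cite{Kressner} compute low-rank approximations of $L_f(A,E)$ by projection onto Krylov subspaces. Convergence is proved in~\cite{KKRS} for Hermitian $A$ and several important functions, and by Crouzeix and Kressner~\cite{CK} for polynomial Krylov subspaces and functions analytic on the numerical range $W(A)$. Related methods exist for low-rank updates of $f(A)$~\cite{BCKS} and for the action of $L_f(A,E)$ on a vector~\cite{KO}. All of these analyses, like the singular value bounds in~\cite{BT,Webb}, construct a good approximation from a good polynomial or rational function. They do not tell us whether a much lower rank could be reached in some other way. The question already shows up in the experiments of~\cite[Section~6.1]{KKRS}, where an extended Krylov method returns a matrix of rank $26$ although rank $9$ would suffice.

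The goal of this work is to answer it in the worst-case sense. We compare two quantities, defined precisely in section~\ref{sec:framework}. The first, $s_k(f,K)$, is the largest error of the best rank-$k$ approximation of $L_f(A,\vy\vz^H)$, for unit vectors $\vy,\vz$ and normal $A$ with spectrum in $K$. The second, $\rho_k(f,K)$, is the error of the best rational approximation of degree $k$ to $f$, measured by the largest divided difference on $K$. It is easy to see that $s_k\le\rho_k$. We prove that
\begin{align}
\rho_{2k}(f,K)&\le Ck^{13}\,s_k(f,K) &&\text{for every finite set } K\subset\C, \label{eq:intro1}\\
\rho_{k}(f,K)&\le Ck^{16}\,s_k(f,K) &&\text{for every compact convex set } K\subset\C. \label{eq:intro2}
\end{align}
The constant $C$ is absolute. It does not depend on $f$, on the matrix size, or on the location and spacing of the eigenvalues.

Inequality~\eqref{eq:intro1} applies to each individual normal matrix. If every direction has its own good approximation of rank $k$, however obtained, then rational Krylov subspaces with one fixed set of $2k$ poles serve all directions. We also show that $2k-1$ poles are not enough, whatever factor depending on $k$ is allowed. Inequality~\eqref{eq:intro2} applies to the class of all matrices with $W(A)\subset K$. Over this class, the rational Krylov method with $k$ suitable poles is optimal among all rank-$k$ approximations up to a polynomial factor. These are existence results: we do not give a practical rule for choosing the poles, and we have not tried to minimize the exponents.

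Inequality~\eqref{eq:intro1} is a stable version of the classical relation between the rank of a Loewner matrix and the degree of a rational interpolant~\cite{Loewner,AA}. This relation underlies the Loewner framework~\cite{MA} and the AAA algorithm~\cite{AAA}. Perturbation results such as~\cite{DP} involve the conditioning of the Loewner pencil. The closest earlier result is the theorem of Adamyan, Arov and Krein (AAK)~\cite{AAK}, which identifies the singular values of a Hankel operator with errors of meromorphic approximation on the circle. It has been transplanted to intervals and Jordan domains~\cite{Peller,TG,Ellacott}, and a finite analogue for positive semidefinite Hankel matrices is given in~\cite{KMS}. We are not aware of an analogue for arbitrary point sets, where there is no boundary curve to work on and where, as we show, the degree has to be doubled. Our proof of~\eqref{eq:intro1} does not use the AAK theorem. We use it only to pass from~\eqref{eq:intro1} to~\eqref{eq:intro2}.

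The paper is organized as follows. Section~\ref{sec:framework} introduces the framework and recalls the known upper bounds. Normal matrices are treated in section~\ref{sec:normal} and convex sets in section~\ref{sec:convex}. Section~\ref{sec:sharp} shows that the degree $2k$ and the main assumptions are necessary. Section~\ref{sec:conclusions} contains conclusions and open questions.

\section{Approximating the Fr\'echet derivative by rational functions}\label{sec:framework}

In this section we fix the notation and collect standard facts. Throughout, $k\ge1$ is an integer, $K\subset\C$ is compact and nonempty, and $f$ is analytic in a neighborhood of $K$. When $K$ is finite, only the values of $f$ and $f'$ on $K$ matter, and these are arbitrary. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$th largest singular value (zero if $j$ exceeds the dimension). The letter $C$ denotes absolute constants, which may change from line to line.

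\subsection{Loewner matrices}

Let $f^{[1]}(x,y)=(f(x)-f(y))/(x-y)$ for $x\ne y$, let $f^{[1]}(x,x)=f'(x)$, and put
\[
[f]_K:=\max_{x,y\in K}|f^{[1]}(x,y)|.
\]
For convex $K$ we have $[f]_K=\max_K|f'|$. Let $\Pi_m$ be the space of polynomials of degree at most $m$, and let $\spR_m(K)$ be the set of quotients $p/q$ with $p,q\in\Pi_m$ and $q$ free of zeros on $K$. We define
\[
\rho_m(f,K):=\inf_{r\in\spR_m(K)}[f-r]_K,
\qquad
s_k(f,K):=\sup\ \sigma_{k+1}\big(L_f(A,\vy\vz^H)\big),
\]
where the supremum is over normal matrices $A$ with $\spec(A)\subset K$ and unit vectors $\vy,\vz$.

If $A$ is normal with spectral projectors $P_\lambda$, then $L_f(A,E)=\sum_{\lambda,\mu}f^{[1]}(\lambda,\mu)P_\lambda EP_\mu$; see~\cite[Chapter~3]{Higham}. Therefore
\begin{equation}\label{eq:frob}
\|L_f(A,E)\|_F\le[f]_{\spec(A)}\|E\|_F,
\end{equation}
and $L_f(A,\vy\vz^H)$ has the same nonzero singular values as the scaled Loewner matrix
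\begin{equation}\label{eq:scaled}
\Big[\,\|P_\lambda\vy\|\,f^{[1]}(\lambda,\mu)\,\|P_\mu\vz\|\,\Big]_{\lambda,\mu\in\spec(A)}.
\end{equation}
In particular, for a \emph{fixed} normal matrix $A$,
\begin{equation}\label{eq:fixedA}
s_k(f,\spec(A))=\max_{\|\vy\|=\|\vz\|=1}\sigma_{k+1}\big(L_f(A,\vy\vz^H)\big).
\end{equation}
Taking equal weights on a finite set $X\subset K$ gives
\begin{equation}\label{eq:submatrix}
\sigma_{k+1}\big([f^{[1]}(x,y)]_{x,y\in X}\big)\le|X|\,s_k(f,K).
\end{equation}

\subsection{Rational Krylov approximation}

For $q\in\Pi_m$ without zeros on $\spec(A)$, we use the rational Krylov subspaces
\begin{equation}\label{eq:spaces}
\spQ_m=q(A)^{-1}\spK_m(A,\vy),\qquad \widetilde\spQ_m=q(A)^{-H}\spK_m(A^H,\vz),
\end{equation}
where $\spK_m(A,\vy)=\Span\{\vy,A\vy,\dots,A^{m-1}\vy\}$. Their $m$ poles are the zeros of $q$ together with $m-\deg q$ poles at infinity. This is the convention of~\cite{BCKS}; the spaces in~\cite{KKRS} are those with $\deg q\le m-1$.

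If $r=p/q$ with $p\in\Pi_m$, then $(p(x)q(y)-p(y)q(x))/(x-y)$ has degree at most $m-1$ in each variable. Hence there are $v_i,\widetilde v_i\in\Pi_{m-1}/q$ with
\begin{equation}\label{eq:bezout}
r^{[1]}(x,y)=\sum_{i=1}^m v_i(x)\widetilde v_i(y),\qquad
L_r(A,\vy\vz^H)=\sum_{i=1}^m v_i(A)\vy\vz^H\widetilde v_i(A).
\end{equation}
Thus $L_r(A,\vy\vz^H)$ has its range in $\spQ_m$, and its adjoint has its range in $\widetilde\spQ_m$. Together with~\eqref{eq:frob}, this gives $s_k(f,K)\le\rho_k(f,K)$.

Let $V_m,W_m$ be orthonormal bases of the spaces~\eqref{eq:spaces}. Following~\cite{KKRS,Kressner}, the \emph{rational Krylov approximation} is $L_m^\Rat=V_mX_mW_m^H$, where $X_m$ is the $(1,2)$ block of
\[
f\left(\begin{bmatrix}V_m^HAV_m&V_m^H\vy\vz^HW_m\\0&W_m^HAW_m\end{bmatrix}\right).
\]
The following bound is a direct combination of results in~\cite{CK,BCKS}.

\begin{proposition}\label{prop:krylov}
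Let $K$ be convex, $W(A)\subset K$, $\|\vy\|=\|\vz\|=1$ and $r=p/q\in\spR_m(K)$. Then the approximation with denominator $q$ satisfies $\|L_f(A,\vy\vz^H)-L_m^\Rat\|_F\le2(1+\sqrt2)^2[f-r]_K$.
\end{proposition}

\begin{proof}
For $v\in\Pi_{m-1}/q$ we have $v(A)\vy=V_mv(V_m^HAV_m)V_m^H\vy$, and similarly for $\vz$~\cite[Lemma~3.2]{BCKS}. By~\eqref{eq:bezout} the method is exact for $r$, so we may replace $f$ by $f-r$. If the diagonal blocks of a $2\times2$ block upper triangular matrix $B$ have their numerical ranges in $K$, then the $(1,2)$ block of $(f-r)(B)$ has Frobenius norm at most $(1+\sqrt2)^2[f-r]_K\|B_{12}\|_F$; see~\cite[Corollary~5.1]{CK} and~\cite[Lemma~4.1]{BCKS}. Both the Fr\'echet derivative and $X_m$ are blocks of this form.
\end{proof}

\section{Optimality analysis for normal $A$}\label{sec:normal}

In this section we prove our main result.

\begin{theorem}\label{thm:main}
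There is an absolute constant $C$ such that for every finite set $K\subset\C$, every $f$ and every $k\ge1$,
\[
\rho_{2k}(f,K)\le Ck^{13}s_k(f,K).
\]
\end{theorem}

By~\eqref{eq:frob}, \eqref{eq:fixedA} and~\eqref{eq:bezout}, the theorem has the following matrix form.

\begin{corollary}\label{cor:normal}
Let $A$ be normal and $\varepsilon>0$, and suppose that $\sigma_{k+1}(L_f(A,\vy\vz^H))\le\varepsilon$ for all unit vectors $\vy,\vz$. Then there is $r=p/q\in\spR_{2k}(\spec(A))$ with
\[
\|L_f(A,E)-L_r(A,E)\|_F\le Ck^{13}\varepsilon\,\|E\|_F\qquad\text{for all }E.
\]
In particular, for all unit vectors $\vy,\vz$, the matrix $L=L_f(A,\vy\vz^H)$ and the subspaces~\eqref{eq:spaces} with this denominator satisfy $\|L-V_{2k}V_{2k}^HLW_{2k}W_{2k}^H\|_F\le Ck^{13}\varepsilon$.
\end{corollary}

\begin{remark}
If one pair of unit vectors satisfies $\|P_\lambda\vy\|,\|P_\lambda\vz\|\ge\beta>0$ for all eigenvalues $\lambda$, then~\eqref{eq:scaled} gives $s_k(f,\spec(A))\le\beta^{-2}\sigma_{k+1}(L_f(A,\vy\vz^H))$. For such a pair, the theorem compares the rational Krylov subspaces with the truncated singular value decomposition of this one matrix, at the cost of the factor $\beta^{-2}$.\hfill$\diamond$
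\end{remark}

The proof starts from a barycentric rational interpolant whose weights form an approximate null vector of the Loewner matrix, as in~\cite{AA,AAA}. We use $O(k\log 2k)$ support points and a random null vector. The interpolant has too many poles, and some of them may be very close to $K$. We keep only those poles at which \emph{all} of the available barycentric denominators are small. We then show that at most $2k$ poles remain and that the others can be removed at little cost.

\subsection{Choice of pivots}

Write $T=f^{[1]}$. This kernel is complex symmetric. The first lemma is a variant of the maximal volume principle~\cite{GT}; for symmetric pivoting with the bound $\sqrt2$, see~\cite{MP}. Pivots of a Loewner matrix are also used as support points in~\cite{GW}.

\begin{lemma}\label{lem:pivots}
Let $K$ be compact and $\varepsilon>2(k+2)^2s_k(f,K)$. There is a set $X=\{x_j\}\subset K$ of at most $k$ points, possibly empty, such that $G=T(X,X)$ is invertible and
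\[
\ell(y):=G^{-1}T(X,y),\qquad S(x,y):=T(x,y)-T(x,X)\ell(y)
\]
satisfy $|\ell_j(y)|\le\sqrt2$ and $|S(x,y)|\le\varepsilon$ for all $j$ and all $x,y\in K$.
\end{lemma}

\begin{proof}
Scale $f$ so that $\varepsilon=\sqrt2$. Let $X$ maximize $|\det T(X,X)|$ among all subsets of $K$ with at most $k+2$ points, the empty determinant being $1$. Note that if all principal minors of order one and two of a symmetric matrix have modulus at most $1$, then its entries have modulus at most $\sqrt2$.

Deleting one or two points from $X$ multiplies the determinant by the corresponding principal minor of $G^{-1}$. So the entries of $G^{-1}$ are bounded by $\sqrt2$. If $|X|>k$, this gives $\sigma_{k+1}(G)\ge1/(\sqrt2(k+2))>(k+2)s_k(f,K)$, contrary to~\eqref{eq:submatrix}. Hence $|X|\le k$.

Adding one or two points multiplies the determinant by a principal minor of $S$, so $|S|\le\sqrt2$. Finally, exchanging $x_j$ for $y\notin X$ multiplies it by $S(y,y)(G^{-1})_{jj}+\ell_j(y)^2$. This sum and its first term have modulus at most $1$, so $|\ell_j(y)|^2\le2$. On $X$ we have $\ell_j(x_i)=\delta_{ij}$.
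\end{proof}

For the rest of this section $K$ is finite. We identify a vector $\alpha\in\C^K$ with the measure $\sum_a\alpha_a\delta_a$ and write
\[
\widehat\alpha(z)=\sum_a\frac{\alpha_a}{z-a},\qquad (T\alpha)(x)=\sum_aT(x,a)\alpha_a,\qquad T(\alpha,\beta)=\sum_{a,b}T(a,b)\alpha_a\beta_b.
\]
The same notation is used for other kernels. For a function $v$, the measure $v\alpha$ has masses $v(a)\alpha_a$. Given the pivots $X$, put $d(z)=\dist(z,X)$ and
\[
\omega_y=\sum_j\ell_j(y)\delta_{x_j},\qquad\phi_y=\delta_y-\omega_y\qquad(y\in K).
\]
Then $|\widehat\omega_y|\le\sqrt2k/d$. The function $T\phi_y=S(\cdot,y)$ is bounded by $\varepsilon$ and vanishes on $X$.

Both sides of the inequality in Theorem~\ref{thm:main} depend continuously on the data $(f(x),f'(x))_{x\in K}$, so we may assume that the data are generic. Specifically, we assume for every nonempty $X\subset K$ that $T(X,X)$ is invertible and that, for $y,y'\in K\setminus X$ with $y\neq y'$,
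\begin{equation}\label{eq:generic}
\ell_j(y)\ne0\text{ for all }j,\qquad\sum_j\ell_j(y)\ne1,\qquad\widehat\phi_y\text{ and }\widehat\phi_{y'}\text{ have no common zero}.
\end{equation}
Each condition holds when a certain rational function of the data is nonzero; for the last one, take the resultant of the numerators. None of these functions vanishes identically. Indeed, the data $f(x)=x$, $f'(x)=2$ give $T=I+\one\one^T$, $\ell_j(y)=1/(|X|+1)$ and $\widehat\phi_y-\widehat\phi_{y'}=(z-y)^{-1}-(z-y')^{-1}$.

Generically the vector $\alpha=-T(K,K)^{-1}f|_K$ also has no zero entry, as the data $f=f'=1$ show. The function $r=\widehat{f\alpha}/(1+\widehat\alpha)$ then has degree at most $|K|$, and for $a\in K$,
\[
\lim_{z\to a}\frac{r(z)-f(a)}{z-a}=-\frac1{\alpha_a}\Big(f(a)+\sum_{b\ne a}T(a,b)\alpha_b\Big)=f'(a).
\]
This proves the theorem if $|K|\le2k$, so we assume $|K|\ge2k+1\ge k+2$. We fix $\varepsilon$ and $X$ as in Lemma~\ref{lem:pivots}. It suffices to find
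\begin{equation}\label{eq:goal}
r\in\spR_{2k}(K)\quad\text{with}\quad[f-r]_K\le Ck^{11}\varepsilon.
\end{equation}
If $X$ is empty, $r=0$ will do, so we assume that it is not.

\subsection{Additional support points}

For $Y\subset K\setminus X$ and $z\notin Z:=X\cup Y$, define
\[
u(z)=\big(\widehat\phi_y(z)\big)_{y\in Y},\qquad h(z)=d(z)\|u(z)\|.
\]
The entries $u_y$ of $u$ are our barycentric denominators. We choose $Y$ so that they cannot all be small near $K$. The main point is that $|Y|$ does not depend on the number of length scales present in $K$.

\begin{lemma}\label{lem:support}
There is a set $Y\subset K\setminus X$ with $2\le|Y|\le Ck\log2k$ such that for $z\notin Z$,
\begin{equation}\label{eq:away}
h(z)<\tfrac1{16}\quad\Longrightarrow\quad\dist(z,K)\ge\frac{d(z)}{101k}.
\end{equation}
\end{lemma}

\begin{proof}
Put $M=100k$. It suffices to achieve $h(z)\ge1/16$ whenever $|z-x|\le d(x)/M$ for some $x\in K\setminus X$. Indeed, if $|z-x|>d(x)/M$, then $d(z)\le d(x)+|z-x|\le(M+1)|z-x|$.

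\emph{A two-dimensional space.} For $z\notin X$ and $y\in K$ let
\[
H(z,y)=(z-y)\widehat\phi_y(z)=1-\sum_j\ell_j(y)\frac{z-y}{z-x_j}.
\]
The functions $\ell_j$ span the same space $\mathcal V$ as the functions $T(x_j,\cdot)$, and $yT(x_j,y)=x_jT(x_j,y)+f(y)-f(x_j)$. Hence $H(z,\cdot)$ belongs to $\mathcal V+\Span\{1,f\}$. It also vanishes on $X$. Since restriction to $X$ maps $\mathcal V$ bijectively onto $\C^X$, all the functions $H(z,\cdot)$ lie in one space of dimension at most two. By maximizing a determinant and using Cramer's rule, we find in every nonempty $Q\subset K$ a subset $Q'$ of one or two points with
\begin{equation}\label{eq:twopoints}
\max_{y\in Q}|H(z,y)|\le2\max_{y\in Q'}|H(z,y)|\qquad\text{for all }z\notin X.
\end{equation}

\emph{Construction of $Y$.} For $\tau>0$, a $\tau$-cluster is a connected component of the graph on $X$ that joins points at distance at most $\tau$. Any two clusters are nested or disjoint, so there are fewer than $2k$ different clusters as $\tau$ varies. Assign each $x\in K\setminus X$ to a $\tau$-cluster, with $\tau=d(x)/(kM)$, that contains a pivot nearest to $x$.

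Fix a cluster $I$ and a point $a\in I$. Let $K_I$ be the set of points assigned to $I$, and let $\tau_I=\dist(I,X\setminus I)\in(0,\infty]$. For $x\in K_I$ we have
\[
\diam I\le d(x)/M,\qquad d(x)\le|x-a|\le2d(x),\qquad d(x)<kM\tau_I.
\]
Let $K_I'=\{x\in K_I:Md(x)\le\tau_I\}$ and $\ell_I=\sum_{x_j\in I}\ell_j$. Among the points of $K_I'$ with $\Real\ell_I\le1/2$, let $y_-$ be one nearest to $a$. Among those with $\Real\ell_I>1/2$, let $y_+$ be one farthest from $a$. Either point is omitted if the corresponding set is empty.

Call $x\in K_I$ \emph{exceptional} if $x\notin K_I'$, or if $1/8<|x-a|/|y_\pm-a|<8$ for one of the two signs. In the first case $\tau_I/M<|x-a|<2kM\tau_I$. The exceptional points therefore meet at most $C\log2k$ of the annuli $2^i\le|x-a|<2^{i+1}$. For each of these annuli, let $Q$ be the set of exceptional points in it, and put the set $Q'$ from~\eqref{eq:twopoints} into $Y$. Put $y_\pm$ into $Y$ as well. Do this for all clusters, and add arbitrary points if necessary so that $|Y|\ge2$.

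\emph{Verification.} Let $x\in K_I$ and $|z-x|\le d(x)/M$. Then $d(z)\ge0.99d(x)$ and $0.99|x-a|\le|z-a|\le1.01|x-a|\le3d(z)$.

Suppose that $x$ is exceptional. We have $|H(z,x)|\ge1-\sqrt2k|z-x|/d(z)\ge0.98$. By~\eqref{eq:twopoints} there is $y\in Y$ in the same annulus as $x$ with $|H(z,y)|\ge0.49$. Since $|z-y|\le3.01|x-a|\le7d(z)$, we obtain $h(z)\ge0.07>1/16$.

Suppose that $x$ is not exceptional, so that $x\in K_I'$. The ratio $(z-a)/(z-x_j)$ is then within $4/M$ of $1$ if $x_j\in I$, and within $4/M$ of $0$ otherwise. Hence, for every $y\in Y$,
\begin{equation}\label{eq:thin}
|z-a|\,|\widehat\phi_y(z)|\ge\Big|\frac{z-a}{z-y}-\ell_I(y)\Big|-\frac{4\sqrt2k}M\ge\Big|\frac{z-a}{z-y}-\ell_I(y)\Big|-\frac1{16}.
\end{equation}
If $\Real\ell_I(x)\le1/2$, take $y=y_-$. Then $|y-a|\le|x-a|/8\le|z-a|/7$, so $(z-a)/(z-y)$ is within $1/6$ of $1$. Otherwise take $y=y_+$. Then $|y-a|\ge7|z-a|$, so this ratio is within $1/6$ of $0$. In both cases the right-hand side of~\eqref{eq:thin} is at least $\frac12-\frac16-\frac1{16}>\frac14$, and thus $h(z)>1/12$.
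\end{proof}

\subsection{Random barycentric weights}

Fix $Y$ as in Lemma~\ref{lem:support}, and put $\nu=|Z|\le Ck\log2k$ and $N=32k\nu$. Let $g_y$, $y\in Y$, be independent standard complex Gaussian variables, $\bbE|g_y|^2=1$, and set
\[
\psi=\sum_{y\in Y}g_y\phi_y.
\]
By~\eqref{eq:generic}, the vector $u$ has no zeros, and almost surely the masses $\psi_a$, $a\in Z$, and their sum are nonzero. From now on, $t$ ranges over the zeros of $\hpsi$ in $\C\setminus Z$.

Let $F_j(z)=(z-x_j)u(z)$, and let $D(z)=\|F_j'(z)\|$, where $x_j$ is a pivot nearest to $z$. For this $j$ we have $h(z)=\|F_j(z)\|$, so $|\nabla h|\le D$ almost everywhere. We write $\mathrm{d}^2z$ for area measure.

\begin{lemma}\label{lem:rice}
The zeros of $\hpsi$ are almost surely simple. For every $s>0$,
\begin{equation}\label{eq:rice}
\int_{h<s}\frac{D}{d}\dA z\le\pi Ns
\qquad\text{and}\qquad
\bbE\,\Sigma(s)\le Ns,\quad\text{where }\ \Sigma(s):=\sum_{h(t)<s}\frac{\|u(t)\|^2}{|\hpsi'(t)|}.
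\end{equation}
\end{lemma}

\begin{proof}
The first bound follows from a Crofton-type argument. Fix $j$ and $\theta$, and let $F(\tau)=F_j(x_j+\tau e^{i\theta})$ for $\tau>0$. Let $v(\tau)=\Real(\vb^HF(\tau))$, where the real and imaginary parts of the entries of $\vb$ are independent $N(0,1)$ variables. This is a real rational function of degree at most $2\nu$. Unless it is constant, it takes each value at most $2\nu$ times, so $\int_{|v|\le2s}|v'|\dd\tau\le8\nu s$.

The variables $v(\tau)$ and $v'(\tau)$ are centered Gaussians with standard deviations $\|F\|$ and $\|F'\|$. Where $\|F\|<s$, the event $|v|>2s$ has probability less than $0.05$, and the Cauchy--Schwarz inequality gives
\[
\bbE\big(|v'|\,1_{|v|\le2s}\big)\ge\big(\sqrt{2/\pi}-\sqrt{0.05}\big)\|F'\|\ge\tfrac12\|F'\|.
\]
Hence $\int_{\|F\|<s}\|F'\|\dd\tau\le16\nu s$. Integration over $\theta$ and summation over $j$ give the first bound.

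The second bound is an application of the Kac--Rice method~\cite{AW}. For a continuous function $w\ge0$ with compact support in $\C\setminus Z$, a change of variables gives
\[
\frac1{\pi\delta^2}\int_{|\zeta|<\delta}\ \sum_{\hpsi(z)=\zeta}\frac{w(z)}{|\hpsi'(z)|}\dA\zeta=\frac1{\pi\delta^2}\int_{|\hpsi|<\delta}w\,|\hpsi'|\dA z.
\]
The variable $\hpsi(z)$ is a complex Gaussian with variance $\|u(z)\|^2>0$. Taking expectations, letting $\delta\to0$ and using Fatou's lemma, we find
\[
\bbE\sum_t\frac{w(t)}{|\hpsi'(t)|}\le\int\frac{w(z)}{\pi\|u(z)\|^2}\,\bbE\big(|\hpsi'(z)|\ \big|\ \hpsi(z)=0\big)\dA z.
\]
The right-hand side is finite for every such $w$, so there are almost surely no multiple zeros. Given $\hpsi(z)=0$, the variable $\hpsi'(z)$ is centered with variance
\[
\min_{c\in\C}\|u'+cu\|^2\le\Big\|u'+\frac{u}{z-x_j}\Big\|^2=\frac{D^2}{d^2}.
\]
We let $w$ increase to $\|u\|^21_{h<s}$ and apply the first bound.
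\end{proof}

Put $\gamma=\sqrt{\log5\nu}$ and $\eta=1/(6N\gamma)<1/16$, and define the cutoff function
\[
\chi=\min\big\{1,\max\{0,\,2-2h/\eta\}\big\}.
\]
It equals $1$ where $h\le\eta/2$ and $0$ where $h\ge\eta$. By~\eqref{eq:away} it vanishes near $K\setminus X$. As $F_j$ is analytic at $x_j$, it extends to a locally Lipschitz function on $\C$. The error will be controlled by
\[
J_1=\sum_{h(t)\ge\eta/2}\frac1{d(t)^2|\hpsi'(t)|},\qquad
J_2=\frac1\pi\int\frac{|\bar\partial\chi|}{d^2|\hpsi|}\dA z.
\]
Grouping the zeros by the size of $h(t)$ gives $J_1\le\sum_{i\ge0}(2^{i-1}\eta)^{-2}\Sigma(2^i\eta)$, so $\bbE J_1\le8N/\eta$. We also have $\bbE|\hpsi|^{-1}=\sqrt\pi/\|u\|$ and $|\bar\partial\chi|\le(D/\eta)1_{\eta/2<h<\eta}$ almost everywhere. Thus~\eqref{eq:rice} gives $\bbE J_2\le2\sqrt\pi N/\eta\le4N/\eta$. By a union bound and Markov's inequality, each of the three conditions
\begin{equation}\label{eq:event}
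\max_y|g_y|\le\gamma,\qquad\Sigma(\eta)\le5N\eta=\frac5{6\gamma},\qquad J_1+J_2\le\frac{60N}\eta
\end{equation}
fails with probability at most $1/5$. We fix a realization of $\psi$ that satisfies~\eqref{eq:event} and has the almost sure properties above.

The next lemma is the source of the degree $2k$.

\begin{lemma}\label{lem:count}
At most $2k$ zeros $t$ of $\hpsi$ satisfy $h(t)<\eta$.
\end{lemma}

\begin{proof}
In this proof, sums over $t$ extend over the zeros with $h(t)<\eta$. Consider functions $v(z)=\sum_tb_t/(t-z)$ and the measures $\alpha=v\psi$ on $Z$. Partial fractions and $\hpsi(t)=0$ give $\widehat\alpha=v\hpsi$, so that
\begin{equation}\label{eq:bt}
b_t=-\widehat\alpha(t)/\hpsi'(t).
\end{equation}
Suppose that there are more than $2k$ such zeros. Then we can choose the $b_t$, not all zero, so that
\[
v=0\text{ on }X\qquad\text{and}\qquad\alpha\in\Span\{\phi_y:y\in Y\},
\]
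because each requirement imposes at most $k$ linear conditions. Let $v_Y=(v(y))_{y\in Y}$. The first requirement gives $v(y)=\int v\dd\phi_y=\sum_tb_t\widehat\phi_y(t)$, that is, $v_Y=\sum_tb_tu(t)$. The second gives $\alpha=\sum_yg_yv(y)\phi_y$, so $|\widehat\alpha(t)|\le\gamma\|v_Y\|\|u(t)\|$. By~\eqref{eq:event} and~\eqref{eq:bt},
\[
\|v_Y\|\le\sum_t|b_t|\,\|u(t)\|\le\gamma\,\Sigma(\eta)\,\|v_Y\|\le\tfrac56\|v_Y\|.
\]
Hence $v_Y=0$ and $\alpha=0$. Now~\eqref{eq:bt} shows that all $b_t$ vanish, a contradiction.
\end{proof}

\subsection{Removing the superfluous poles}

It remains to build the approximation and bound its error. We separate the poles by a cutoff function, in the manner of Vitushkin's localization~\cite{Vitushkin}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Summing the identity
\[
\frac{f(a)-f(b)}{(z-a)(z-b)}=T(a,b)\Big(\frac1{z-a}-\frac1{z-b}\Big)
\]
against $\psi_a\alpha_b$ shows that, for every measure $\alpha$ on $K$,
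\begin{equation}\label{eq:identity}
\widehat{f\psi}\;\widehat\alpha-\hpsi\;\widehat{f\alpha}=\big((T\alpha)\psi-(T\psi)\alpha\big)^{\wedge}.
\end{equation}
The barycentric interpolant $r_0=\widehat{f\psi}/\hpsi$ is finite on $Z$ and at infinity. Hence
\[
r_0(z)=r_0(\infty)+\sum_t\frac{c_t}{z-t},\qquad c_t=\frac{\widehat{f\psi}(t)}{\hpsi'(t)}.
\]
Take $\alpha=\delta_x$ with $x\in X$ in~\eqref{eq:identity}. Since $(T\psi)(x)=0$, we get $(r_0(z)-f(x))/(z-x)=(T(\cdot,x)\psi)^{\wedge}(z)/\hpsi(z)$. Letting $z$ tend to a point of $X$, which may be $x$ itself, shows that
\begin{equation}\label{eq:hermite}
r_0^{[1]}=T\quad\text{on }X\times X.
\end{equation}
Next take $\alpha=\phi_x$ with $x\in K$. At every zero $t\ne x$ we obtain
\begin{equation}\label{eq:xi}
\widehat{f\psi}(t)\,\widehat\phi_x(t)=\widehat\xi_x(t),\qquad\xi_x:=\sum_{y\in Y}g_yS(x,y)(\delta_y-\delta_x).
\end{equation}
The measure $\xi_x$ has total mass zero, no mass on $X$, and total variation at most $2\nu\gamma\varepsilon$.

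We now define
\[
r(z)=\sum_t\frac{\chi(t)\,c_t}{z-t}.
\]
By Lemma~\ref{lem:count} and~\eqref{eq:away}, $r\in\spR_{2k}(K)$. The symmetric kernel $\Delta=T-r^{[1]}$ satisfies
\begin{equation}\label{eq:split}
\Delta(x,x')=\Delta(\phi_x,\delta_{x'})+\Delta(\phi_{x'},\omega_x)+\Delta(\omega_x,\omega_{x'})\qquad(x,x'\in K).
\end{equation}

\emph{The first two terms.} Both have the form $\Delta(\phi_x,\beta)$, where $\beta$ is $\delta_{x'}$ or $\omega_{x'}$. In either case $|T(\phi_x,\beta)|\le\varepsilon$. Let $R=\widehat\xi_x\widehat\beta/\hpsi$. This rational function is regular on $X$ and is $O(z^{-2})$ at infinity. Its poles lie at zeros of $\hpsi$ or in $K\setminus X$, and $\chi$ vanishes near $K\setminus X$. By~\eqref{eq:xi} and the Cauchy--Pompeiu formula on large disks,
\[
r^{[1]}(\phi_x,\beta)=-\sum_t\chi(t)c_t\widehat\phi_x(t)\widehat\beta(t)=-\sum_t\chi(t)\Res_tR=\frac1\pi\int R\,\bar\partial\chi\dA z,
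\]
where only zeros with $\chi(t)>0$ enter the sums. Where $h<\eta$, \eqref{eq:away} gives $|\widehat\xi_x|\le2\nu\gamma\varepsilon\cdot101k/d$ and $|\widehat\beta|\le101k/d$. Consequently
\begin{equation}\label{eq:term1}
|\Delta(\phi_x,\beta)|\le\varepsilon+Ck^2\nu\gamma J_2\,\varepsilon.
\end{equation}

\emph{The third term.} The measures $\omega_x,\omega_{x'}$ are supported on $X$, so~\eqref{eq:hermite} gives
\[
\Delta(\omega_x,\omega_{x'})=-\sum_t(1-\chi(t))\,c_t\,\widehat\omega_x(t)\widehat\omega_{x'}(t).
\]
Only zeros with $h(t)\ge\eta/2$ contribute. For such a zero, choose $y_*\in Y$ with $|u_{y_*}(t)|$ maximal. Then $|u_{y_*}(t)|\ge\eta/(2\sqrt\nu\,d(t))$, and for every $y\in Y$,
\[
|t-y|^{-1}=|u_y(t)+\widehat\omega_y(t)|\le|u_{y_*}(t)|+2k/d(t).
\]
Using~\eqref{eq:xi} with $y_*$ in place of $x$, we find
\[
|\widehat{f\psi}(t)|=\frac{|\widehat\xi_{y_*}(t)|}{|u_{y_*}(t)|}\le2\nu\gamma\varepsilon\Big(1+\frac{4k\sqrt\nu}\eta\Big)\le\frac{10k\nu^{3/2}\gamma\varepsilon}\eta.
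\]
Since $|\widehat\omega_x\widehat\omega_{x'}|\le2k^2/d^2$, it follows that
\begin{equation}\label{eq:term2}
|\Delta(\omega_x,\omega_{x'})|\le20k^3\nu^{3/2}\gamma\,\eta^{-1}J_1\,\varepsilon.
\end{equation}

Insert~\eqref{eq:term1} and~\eqref{eq:term2} into~\eqref{eq:split}, and use~\eqref{eq:event} with $N=32k\nu$ and $\eta^{-1}=6N\gamma$. This yields
\[
[f-r]_K\le Ck^6\nu^{9/2}\gamma^3\varepsilon\le Ck^{21/2}(\log2k)^6\varepsilon\le Ck^{11}\varepsilon,
\]
which is~\eqref{eq:goal}. Letting $\varepsilon$ decrease to $2(k+2)^2s_k(f,K)$ completes the proof.
\end{proof}

\section{The case of convex sets}\label{sec:convex}

Poles are often chosen knowing only an interval that contains the spectrum, or a convex set that contains the numerical range. In this setting the degree does not have to be doubled.

\begin{theorem}\label{thm:convex}
There is an absolute constant $C$ such that for every compact convex set $K\subset\C$, every $f$ analytic in a neighborhood of $K$ and every $k\ge1$,
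\[
s_k(f,K)\le\rho_k(f,K)\le Ck^{16}s_k(f,K).
\]
Moreover, there is a denominator $q\in\Pi_k$, depending only on $f$, $K$ and $k$, for which the rational Krylov approximation satisfies
\begin{equation}\label{eq:minimax}
\sup\|L_f(A,\vy\vz^H)-L_k^\Rat\|_F\le Ck^{16}\,\sup\sigma_{k+1}\big(L_f(A,\vy\vz^H)\big).
\end{equation}
Both suprema are over all square matrices $A$, normal or not, with $W(A)\subset K$, and all unit vectors $\vy,\vz$.
\end{theorem}

We start from the approximation of degree $2k$ given by Theorem~\ref{thm:main} and reduce its degree on a contour adapted to its poles. For this we use the AAK theorem~\cite{AAK} in the following form. Let $b\in L^\infty(\partial\bbD)$, and suppose that the bilinear form $(\alpha,\beta)\mapsto\frac1{2\pi i}\int_{\partial\bbD}b\alpha\beta\dd\zeta$ on the Hardy space $H^2$ is compact and has at most $j$ singular values larger than $\sigma$. Then $\|b-\widetilde b\|_\infty\le\sigma$ for some $\widetilde b$ that is an $H^\infty$ function divided by a Blaschke product of degree at most $j$. The next lemma transplants this statement by conformal maps and outer functions, which is a standard technique.

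\begin{lemma}\label{lem:aak}
Let $U\subset\C\cup\{\infty\}$ be a finite union of Jordan domains with disjoint closures, whose boundary $\Gamma$ consists of analytic curves in $\C$. Let $r$ be a rational function with all its poles in $U$, and let $\mu$ be positive and continuous on $\Gamma$. Let $\sigma$ be the $(k+1)$st singular value of the integral operator with kernel $r^{[1]}$ on $L^2(\Gamma,\mu|\mathrm dz|/2\pi)$. Then there is a rational function $\widetilde r$ of degree at most $k$, with all its poles in $U$, such that
\[
|(r-\widetilde r)^{[1]}(x,y)|\le\frac\sigma{2\pi}\int_\Gamma\frac{|\mathrm dz|}{\mu(z)|z-x||z-y|}\qquad(x,y\in\C\setminus\overline U).
\]
\end{lemma}

\begin{proof}
A M\"obius map $\tau$ satisfies $\tau^{[1]}(\xi,\zeta)=\sqrt{\tau'(\xi)}\sqrt{\tau'(\zeta)}$. Therefore, replacing $r,\widetilde r,\mu$ by their compositions with $\tau$ leaves $\sigma$ unchanged and multiplies both sides of the inequality by the same factor. We may thus assume that $U$ is bounded.

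Equip the Hardy space of $U$, which is the orthogonal sum of the Hardy spaces of its components $U_j$, with the norm $(\frac1{2\pi}\int_\Gamma|a|^2\mu^{-1}|\mathrm dz|)^{1/2}$. For $a,b$ in this space,
\[
\frac1{2\pi i}\int_\Gamma rab\dd z=-\frac1{(2\pi i)^2}\int_\Gamma\int_\Gamma r^{[1]}(z,\zeta)a(z)b(\zeta)\dd z\dd\zeta.
\]
Indeed, for $r(z)=1/(z-t)$ both sides equal $a(t)b(t)$, and the general case follows by differentiation in $t$ and linearity. The norm of $a$ equals that of $a/\mu$ in $L^2(\Gamma,\mu|\mathrm dz|/2\pi)$. Hence the form on the left has at most $k$ singular values larger than $\sigma$. It is a direct sum over the components. Let $k_j$ of these singular values belong to $U_j$, so that $\sum_jk_j\le k$.

Let $\kappa:\bbD\to U_j$ be conformal, and let $O$ be an outer function with $|O|=\mu\circ\kappa$ on $\partial\bbD$. The map $a\mapsto(a\circ\kappa)\sqrt{\kappa'/O}$ is an isometry onto $H^2$, and it turns the $j$th summand into the form with symbol $(r\circ\kappa)O$. We apply the AAK theorem, divide by $O$ and return to $U_j$. This gives a function $v$ that is meromorphic in $U$ with at most $k$ poles, is bounded near $\Gamma$, and satisfies $|r-v|\le\sigma/\mu$ almost everywhere on $\Gamma$. Let $\widetilde r$ be the sum of its principal parts. By the residue theorem,
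\[
(r-\widetilde r)^{[1]}(x,y)=-\frac1{2\pi i}\int_\Gamma\frac{r(z)-v(z)}{(z-x)(z-y)}\dd z,
\]
and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
If $K$ is a single point, a linear polynomial has zero error. We assume that it is not.

\emph{Passing from finite sets to $K$.} Let $K_1\subset K_2\subset\cdots$ be finite sets whose union is dense in $K$, and fix $m$. Choose $r_j=p_j/q_j\in\spR_m(K_j)$ with $[f-r_j]_{K_j}\le\rho_m(f,K_j)+1/j$ and with $r_j=f$ at a fixed point of $K_1$. Then $|r_j|\le c$ on $K_j$, with $c$ independent of $j$. Normalize the coefficient vector of $(p_j,q_j)$ and pass to a subsequence with limit $(p,q)\ne(0,0)$. We have $|p|\le c|q|$ on $K$. As $K$ has no isolated points, $q\not\equiv0$ and $r=p/q$ has no poles on $K$. The convergence $r_j\to r$ is locally uniform away from the zeros of $q$, so $[f-r]_K\le\sup_j\rho_m(f,K_j)\le\rho_m(f,K)$.

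This shows that the infimum defining $\rho_m(f,K)$ is attained. With Theorem~\ref{thm:main}, it also provides $r\in\spR_{2k}(K)$ with $[f-r]_K\le Ck^{13}s_k(f,K)$. Combining this with Lemma~\ref{lem:pivots}, we obtain, for every $\varepsilon>Ck^{13}s_k(f,K)$,
\begin{equation}\label{eq:lowrank}
r^{[1]}=T_k+\Delta\quad\text{on }K\times K,\qquad|\Delta|\le\varepsilon,
\end{equation}
where $T_k$ is a sum of at most $k$ products of continuous functions of one variable. Write $r=p/q$ in lowest terms, and now let $m\le2k$ be its degree. We may assume $m\ge1$.

\emph{Choosing the contour.} Let $\Psi$ map $\bbD$ conformally onto the complement of $K$ in $\C\cup\{\infty\}$, with $\Psi(0)=\infty$, and let $\Phi$ be its inverse. The map $\Psi$ extends continuously to $\partial\bbD$. Let $B$ be the Blaschke product of degree $m$ whose zeros are the images under $\Phi$ of the poles of $r$, including any at infinity.

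At each point where $|B|\le1/2$, one of the $m$ factors of $B$ has modulus at most $2^{-1/m}$. By M\"obius invariance of the hyperbolic area,
\[
\int_{|B|\le1/2}\frac{\mathrm d^2w}{(1-|w|^2)^2}\le\frac{\pi m}{4^{1/m}-1}\le\pi m^2.
\]
We also have $\int_\bbD|B'|^2\dA w=\pi m$. The coarea formula and the Cauchy--Schwarz inequality give
\[
\int_{1/4}^{1/2}\int_{|B|=\theta}\frac{|\mathrm dw|}{1-|w|^2}\dd\theta\le\int_{|B|\le1/2}\frac{|B'|}{1-|w|^2}\dA w\le\pi m^{3/2}.
\]
Choose a regular value $\theta\in[1/4,1/2]$ of $|B|$, different from $|B(0)|$, for which the inner integral is at most $5\pi m^{3/2}$. By the maximum principle, $U=\Psi(\{|B|<\theta\})$ satisfies the assumptions of Lemma~\ref{lem:aak}. Koebe's one-quarter theorem, applied to $\zeta\mapsto\Psi(1/\zeta)$, gives $\dist(\Psi(w),K)\ge\frac14|w|(1-|w|)|\Psi'(w)|$. Thus $\Gamma=\partial U$ satisfies
\[
\Lambda:=\frac1{2\pi}\int_\Gamma\frac{|\Phi(z)|}{\dist(z,K)}|\mathrm dz|\le Ck^{3/2}.
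\]

\emph{Reducing the degree.} Let $\mathcal P$ denote the Poisson integral on $\bbD$. For $v$ continuous on $K$, define a function on $\Gamma$ by
\[
(\mathcal Ev)(\Psi(w))=\frac w{B(w)}\,\mathcal P\big[\zeta^{-1}B(\zeta)v(\Psi(\zeta))\big](w),\qquad|B(w)|=\theta.
\]
Then $|\mathcal Ev|\le4|\Phi|\max_K|v|$. For $v\in\Pi_{m-1}/q$ the function in brackets is analytic in $\bbD$, so $\mathcal Ev=v$. By~\eqref{eq:bezout}, applying $\mathcal E$ in both variables reproduces $r^{[1]}$. It follows from~\eqref{eq:lowrank} that on $\Gamma\times\Gamma$ the kernel $r^{[1]}(z,z')$ differs from a kernel of rank at most $k$ by at most $16\varepsilon|\Phi(z)\Phi(z')|$.

Apply Lemma~\ref{lem:aak} with $\mu=1/(|\Phi|\dist(\cdot,K))$. Estimating the difference in the Hilbert--Schmidt norm gives $\sigma\le16\varepsilon\Lambda$. We obtain $\widetilde r\in\spR_k(K)$ with
\[
[r-\widetilde r]_K\le\sigma\Lambda\le16\varepsilon\Lambda^2\le Ck^3\varepsilon.
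\]
Hence $\rho_k(f,K)\le Ck^{16}s_k(f,K)$. Finally, \eqref{eq:minimax} follows from Proposition~\ref{prop:krylov} applied to a best approximation in $\spR_k(K)$, because a normal matrix with spectrum in $K$ has its numerical range in $K$.
\end{proof}

\begin{remark}
By Theorem~\ref{thm:convex}, the sequences $s_k^{1/k}$ and $\rho_k^{1/k}$ have the same upper and lower limits when $K$ is convex. After adding a constant to $r$, we also have $\max_K|f-r|\le\diam(K)[f-r]_K$. Every lower bound for uniform rational approximation of $f$ on $K$ is therefore, up to the factor $Ck^{16}\diam(K)$, a lower bound for the worst-case error of all rank-$k$ methods on matrices with $W(A)\subset K$.\hfill$\diamond$
\end{remark}

\section{Sharpness of the results}\label{sec:sharp}

We first show that the degree in Theorem~\ref{thm:main} cannot be lowered. This remains so if we only ask for a good subspace and let the poles depend on the direction.

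\begin{theorem}\label{thm:sharp}
Let $k\ge1$, $\delta>0$ and $n=k(4k+2)$. There are a Hermitian positive definite matrix $A\in\C^{n\times n}$, a real polynomial $f$ and a unit vector $\vy$ such that $s_k(f,\spec(A))\le\delta$, while
\[
\|(I-P)L_f(A,\vy\vy^H)\|\ge\frac1{2n}
\]
for the orthogonal projector $P$ onto any rational Krylov subspace $\spQ_{2k-1}$ of the form~\eqref{eq:spaces}. In particular, $\rho_{2k-1}(f,\spec(A))\ge1/(2n)$.
\end{theorem}

\begin{proof}
Put $m=2k-1$. For large $R$, let $\lambda_i=R^i$, $A=\diag(\lambda_1,\dots,\lambda_n)$ and $\vy=\one/\sqrt n$. Then $L_f(A,\vy\vy^H)=T/n$, where $T=[f^{[1]}(\lambda_i,\lambda_j)]$. Let $\one_i=\ve_1+\dots+\ve_i$. If $f(\lambda_i)=c_i\lambda_i$, then $T_{ij}\to c_{\max\{i,j\}}$ for $i\ne j$ as $R\to\infty$, and the diagonal of $T$ is arbitrary. Thus every real combination of the matrices $\one_i\one_i^T$ and $\ve_i\ve_i^T$ is a limit of such matrices $T$, with real polynomials $f$ depending on $R$. Since $\ve_{i+1}=\one_{i+1}-\one_i$, these combinations include $\one_i\one_{i+1}^T+\one_{i+1}\one_i^T$.

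Divide $\{1,\dots,n\}$ into $k$ consecutive groups of $2m+4$ indices. Each has the form $\{p-1-m,\dots,p+2+m\}$, with four middle indices $p-1,\dots,p+2$. We call the other indices of the group its lower and upper spare indices. For $N=5k/\delta$, choose $f$ so that
\[
T\to T_\infty=\sum_p\big(N\one_p\one_p^T+\one_p\vb_p^T+\vb_p\one_p^T\big),\qquad\vb_p=\one_{p-1}+\one_{p+1},
\]
where the sum has one term for each group. The entries of $T_\infty$ differ by at most $4k/N$ from those of $N\sum_p(\one_p+\vb_p/N)(\one_p+\vb_p/N)^T$, which has rank at most $k$. Hence $s_k(f,\spec(A))\le\delta$ for large $R$.

Suppose that the lower bound fails along a sequence $R\to\infty$, with denominators $q$ depending on $R$. After passing to a subsequence, each of the $m$ poles $t$ has a limiting exponent $\lim\log|t|/\log R\in[-\infty,\infty]$. Since $m<2k$, there is a group whose interval $[p-1-m,p+2+m]$ contains the exponent of at most one pole. Choose $i\in\{p-1,p+1\}$ so that $[i,i+1]$ contains no exponent. Call a pole low or high according as its exponent is below $i$ or above $i+1$. Assign distinct lower spare indices $j(t)$ of this group to the low poles, and distinct upper ones to the high poles. Let $\alpha\in\C^n$ be the vector of residues at $\lambda_1,\dots,\lambda_n$ of
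\[
F(z)=\Big(\frac1{z-\lambda_i}-\frac1{z-\lambda_{i+1}}\Big)\prod_{t\text{ low}}\frac{z-t}{z-\lambda_{j(t)}}\prod_{t\text{ high}}\frac{1-z/t}{1-z/\lambda_{j(t)}}.
\]
For $v\in\Pi_{m-1}/q$, the function $Fv$ has poles only at eigenvalues of $A$ and is $O(z^{-2})$ at infinity. Its residues sum to zero, which shows that $\alpha^TP=0$.

Both products tend to $1$ at $\lambda_i$ and $\lambda_{i+1}$, so $\alpha_i\to1$ and $\alpha_{i+1}\to-1$. At an assigned lower or upper spare index $l$ we have, respectively,
\[
\alpha_l=O\Big(\frac{\lambda_l}{\lambda_i}\prod_{t\text{ low}}\max\Big\{1,\frac{|t|}{\lambda_l}\Big\}\Big),\qquad
\alpha_l=O\Big(\frac{\lambda_{i+1}}{\lambda_l}\prod_{t\text{ high}}\max\Big\{1,\frac{\lambda_l}{|t|}\Big\}\Big).
\]
For large $R$, at most one factor in these products exceeds $1$, by the choice of the group. Since $|t|/\lambda_i\to0$ for low poles and $\lambda_{i+1}/|t|\to0$ for high poles, both expressions tend to zero. All other entries of $\alpha$ vanish. Thus $\alpha\to\ve_i-\ve_{i+1}$. As $T_\infty(\ve_i-\ve_{i+1})=\one_p$, we get
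\[
\|(I-P)L_f(A,\vy\vy^H)\|\ge\frac{\|\alpha^TT\|}{n\|\alpha\|}\longrightarrow\frac{\|\one_p\|}{\sqrt2\,n}>\frac1{2n},
\]
a contradiction. The statement about $\rho_{2k-1}$ follows from~\eqref{eq:frob} and~\eqref{eq:bezout}.
\end{proof}

The next two examples show that three other features of Corollary~\ref{cor:normal} cannot be removed by allowing more poles.

\begin{example}\label{ex:growth}
\emph{The factor must grow with $k$.} Let $f=0$ and $f'=1$ on a finite set $K$, so that the Loewner matrix is the identity. By~\eqref{eq:scaled}, $s_k(f,K)\le1/(k+1)$. If $r\in\spR_m(K)$ and $[f-r]_K\le1/3$, then the rows of $r^{[1]}$ are $|K|$ vectors in a space of dimension at most $m$. In the maximum norm they have length at most $4/3$ and mutual distance at least $1/3$, so their number is bounded in terms of $m$. For any $m$ and sufficiently large $|K|$, we conclude that $\rho_m(f,K)\ge\frac{k+1}3s_k(f,K)$.\hfill$\diamond$
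\end{example}

\begin{example}
\emph{The supremum over directions and the normality of $A$ are needed.} Fix $m$, and let $D$ be diagonal with more than $2m$ entries, all distinct and nonzero. The vectors $v(D)\one$, with $v\in\Pi_{m-1}/q$ and $q\in\Pi_m$, depend rationally on $2m$ parameters. They form a cone contained in a proper algebraic subset, so there is a vector $\vb$ at distance at least $1$ from all of them.

First let $A=0\oplus D$, and choose $f$ with $f(0)=0$ and $D^{-1}f(D)\one=\vb$. For $\vy=(0,\one)$ and $\vz=\ve_1$, the matrix $L_f(A,\vy\vz^H)$ has rank one. Its first column $(0,\vb)$ has distance at least $1$ from every $\spQ_m$. Thus low rank in a single direction is not enough.

Next let $A=J\oplus D$ with $J=\left[\begin{smallmatrix}0&N\\0&0\end{smallmatrix}\right]$, and choose $f$ with $f(z)=O(z^4)$ at $0$ and $D^{-2}f(D)\one=\vb$. The only terms of $L_f(A,E)$ that depend on $N$ are $JE_{12}D^{-2}f(D)$ and $D^{-2}f(D)E_{21}J$ in the off-diagonal blocks. Both have rank at most one, so $\sigma_3(L_f(A,E))/\|E\|$ is bounded independently of $N$ and $E$. For $\vy=(0,0,\one)$ and $\vz=\ve_1$, however, the second column of $L_f(A,\vy\vz^H)$ is $(0,0,N\vb)$, which has distance at least $N$ from every $\spQ_m$.\hfill$\diamond$
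\end{example}

\section{Conclusions}\label{sec:conclusions}

For a normal matrix $A$, the Fr\'echet derivative has low numerical rank in all rank-one directions only when $f$ is close to a rational function of low degree on the spectrum. Rational Krylov subspaces of dimension $2k$ then reach the worst-case accuracy of rank $k$ up to a polynomial factor in $k$, and dimension $2k-1$ does not suffice in general. Over the class of matrices with numerical range in a given compact convex set, the rational Krylov method with $k$ suitable poles has the same property. In these worst-case settings, the search for good low-rank approximations reduces to the choice of poles.

Two questions remain. The best exponent of $k$ in Theorem~\ref{thm:main} lies between $1$ (Example~\ref{ex:growth}) and $13$, and our constants are too large to predict the ranks observed for moderate $k$. Also, our construction uses the whole spectrum and a maximal volume submatrix. It would be useful to have an adaptive pole selection with a comparable guarantee that only needs products and shifted solves with $A$.

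\end{document}
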